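\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\arcq}{ARC$_q$}

\title{Optimal adaptive cubic regularization with loose or low-precision linear solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Large-scale adaptive cubic regularization (ARC) obtains its steps from the conjugate gradient (CG) method.
Dussault and Orban proved that $O(\epsilon^{-3/(1+\zeta)})$ iterations bring the gradient norm below $\epsilon$ if each linear residual has order $1+\zeta$, $0<\zeta\le1$, and is exactly orthogonal to the step.
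We first show that their algorithm needs only $O(\epsilon^{-3/2})$ iterations for every $\zeta$, and even with a constant forcing term.
We then dispense with orthogonality and with exact arithmetic in CG.
Hessian-vector products, dot products and the recurrences for residuals and directions may suffer arbitrary errors of relative size $u\le1/2000$.
Our variant of ARC stores a fixed number of vectors and uses $O(\epsilon^{-3/2})$ function and gradient evaluations, $O(\epsilon^{-7/4})$ low-precision products and $O(\sqrt u\,\epsilon^{-7/4})$ accurate products, each of which can be replaced with one gradient evaluation.
Reductions to known lower bounds show that the resulting evaluation count, of order $\epsilon^{-3/2}+\sqrt u\,\epsilon^{-7/4}$, and the total count are both optimal up to constant factors.
In particular, precision $u=O(\sqrt\epsilon)$ is necessary and sufficient for the evaluation complexity of exact ARC.
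\end{abstract}

\maketitle

\section{Introduction}

We study the cost of finding a point with $\|\nabla f(x)\|\le\epsilon$ for the problem
\begin{equation}
  \min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is bounded below, may be nonconvex, and has an $L$-Lipschitz Hessian.

Adaptive cubic regularization (ARC) \cite{CGT,NP} adds the penalty $\|d\|^3/(3\alpha)$ to the model
\[
  q_x(d)=f(x)+\nabla f(x)^Td+\tfrac12d^T\nabla^2f(x)d,
\]
and adjusts $\alpha>0$ from one iteration to the next.
It needs $O(\epsilon^{-3/2})$ evaluations, which cannot be improved \cite{CDHS}.
For large $n$, Dussault and Orban \cite{DO} obtain the step by applying the conjugate gradient (CG) method to shifted systems $(\nabla^2f(x)+\lambda I)d=-\nabla f(x)$.
Their main result is a bound of $O(\epsilon^{-3/(1+\zeta)})$ iterations when the residual has order $1+\zeta$ and is orthogonal to $d$.
Only $\zeta=1$ gives the optimal order, and the value $\zeta=\frac12$ used in their experiments gives the order of steepest descent.
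Moreover, CG guarantees the required orthogonality only in exact arithmetic.

Other Newton--Krylov methods attain $O(\epsilon^{-3/2})$ iterations and, up to logarithms, $O(\epsilon^{-7/4})$ Hessian-vector products \cite{CD,CRRW,HHL,ROW}; see also \cite{ZZH}.
The optimal dependence of the evaluation count on an unknown $L$ is obtained in \cite{FMT,HH}.
Inexact Hessians are admitted in \cite{XRM,YXRWM}, in the form of a symmetric matrix with error $O(\sqrt\epsilon)$ that is multiplied exactly.
Given a whole approximate Hessian with a larger error $\delta$, Adil et al.\ \cite{ABSZ} need $O(\sqrt\delta\,\epsilon^{-7/4})$ gradients up to logarithms.
All of these analyses assume exact linear algebra.
Rounding errors change from one product to the next, are neither linear nor symmetric, and destroy the optimality of CG over Krylov subspaces.
Their effect has been studied for the Lanczos process and positive definite systems \cite{BCM,GSTT,Gr89,MMS,Paige,ST} and for Newton's method \cite{BCMR}.
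We know of no optimal global bound on nonconvex problems that accounts for them inside CG.

This paper improves the theorem of \cite{DO} in two stages.
The first is elementary: for the same algorithm and under weaker assumptions, the exponent $3/(1+\zeta)$ becomes $3/2$ (Theorem~\ref{th:loose}).
The second is our main result (Theorem~\ref{th:main}).
Let $\Delta$ bound the initial optimality gap, let $M$ bound the Hessian, and let CG run with arbitrary relative errors of size $u\le1/2000$.
For small $\epsilon$, a variant of ARC needs $O(\Delta L^{1/2}\epsilon^{-3/2})$ evaluations and
\[
  O(Q)\ \text{low-precision products},\qquad O(\sqrt u\,Q)\ \text{accurate products},
\]
where $Q=\Delta M^{1/2}L^{1/4}\epsilon^{-7/4}$.
If accurate products are obtained from gradient differences, the number of evaluations and the total number of oracle calls are simultaneously optimal in $\Delta$, $L$, $M$, $\epsilon$ and $u$.

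Section~\ref{sec:arc} analyzes the outer iteration.
Section~\ref{sec:cg} gives a CG solver that tolerates errors of order $\sqrt\epsilon$, and Section~\ref{sec:any} builds on it to tolerate larger errors.
Gradient differences and lower bounds are treated in Section~\ref{sec:ext}.

\subsection*{Notation}
Vector norms are Euclidean and matrix norms are spectral.
We abbreviate $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $q_k=q_{x_k}$.
The index $k$ counts outer iterations, and $j$ counts passes through the CG loop.

\section{The \arcq{} framework}\label{sec:arc}

The \arcq{} algorithm of \cite{DO} has parameters $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$ and $0<\alpha_0\le\alpha_{\max}$.
Given a step $d_k$ and the predicted decrease $D_k=q_k(0)-q_k(d_k)$, it forms $\rho_k=(f(x_k)-f(x_k+d_k))/D_k$ and sets
\begin{equation}\label{eq:update}
 (x_{k+1},\alpha_{k+1})=
 \begin{cases}
  (x_k,\ \gamma_1\alpha_k) & \text{if }\rho_k<\eta_1,\\
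  (x_k+d_k,\ \alpha_k) & \text{if }\eta_1\le\rho_k\le\eta_2,\\
  (x_k+d_k,\ \min(\gamma_2\alpha_k,\alpha_{\max})) & \text{if }\rho_k>\eta_2.
 \end{cases}
\end{equation}
In \cite{DO} the bound $\alpha_k\le\alpha_{\max}$ is assumed instead of enforced; such runs also obey \eqref{eq:update}.
Iterations of the first kind are unsuccessful and form the set $\mathcal U$.
The others are successful and form the set $\mathcal S$.
If $\alpha_k\ge\alpha_{\min}>0$ for all $k$, then any initial segment of the run with $s$ successful iterations contains at most
\begin{equation}\label{eq:unsucc}
 \frac{s\log\gamma_2+\log(\alpha_0/\alpha_{\min})}{\log(1/\gamma_1)}
\end{equation}
unsuccessful ones.

\begin{assumption}\label{as:f}
The function $f$ is of class $C^2$, $\nabla^2f$ is $L$-Lipschitz, and $f(x_k)\ge f(x_0)-\Delta$ for all $k$.
\end{assumption}

We will use the standard consequences
\begin{equation}\label{eq:taylor}
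 |f(x_k+d)-q_k(d)|\le\tfrac16L\|d\|^3,\qquad
 \|\nabla f(x_k+d)-\nabla q_k(d)\|\le\tfrac12L\|d\|^2.
\end{equation}
For some $\beta\ge1$, $\xi>0$ and $0<\zeta\le1$, the steps of \cite{DO} satisfy
\begin{subequations}
\begin{gather}
 g_k+(H_k+\lambda_kI)d_k=r_k,\qquad
 \beta^{-1}\|d_k\|\le\alpha_k\lambda_k\le\beta\|d_k\|,\label{eq:shift}\\
 d_k^T(H_k+\lambda_kI)d_k\ge0,\qquad r_k^Td_k=0,\label{eq:orth}\\
 \|r_k\|\le\xi\min(\|g_k\|,\|d_k\|)^{1+\zeta}.\label{eq:res}
\end{gather}
\end{subequations}

\begin{theorem}[Dussault and Orban {\cite[\S2.2]{DO}}]\label{th:DO}
Under Assumption~\ref{as:f} and \eqref{eq:shift}--\eqref{eq:res}, with $\alpha_{\max}<\infty$ and $\epsilon<1$, \arcq{} reaches $\|g_k\|<\epsilon$ in $O(\epsilon^{-3/(1+\zeta)})$ iterations.
\end{theorem}

\subsection{Loose residuals}

We first weaken \eqref{eq:orth} and \eqref{eq:res}.

\begin{assumption}\label{as:loose}
The steps satisfy \eqref{eq:shift} and, for some $0\le\theta<1$ and $\xi'\ge0$,
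\[
 q_k(0)-q_k(d_k)\ge\tfrac12\lambda_k\|d_k\|^2,\qquad
 \|r_k\|\le\theta\|g_k\|+\xi'\|d_k\|^2.
\]
\end{assumption}

The hypotheses of Theorem~\ref{th:DO} imply Assumption~\ref{as:loose} for every $\zeta$.
Indeed, $r_k^Td_k=0$ gives $q_k(0)-q_k(d_k)=\frac12d_k^T(H_k+\lambda_kI)d_k+\frac12\lambda_k\|d_k\|^2$.
With $\xi'=(2^{1-\zeta}\xi)^{1/\zeta}$, condition \eqref{eq:res} gives
\[
 \|r_k\|\le\xi\|g_k\|^{1-\zeta}\|d_k\|^{2\zeta}
 =(\tfrac12\|g_k\|)^{1-\zeta}(\xi'\|d_k\|^2)^\zeta
 \le\tfrac12\|g_k\|+\xi'\|d_k\|^2.
\]
Assumption~\ref{as:loose} also admits the constant forcing terms of inexact Newton methods \cite{DES}.
A related tolerance, proportional to the smallest gradient norm seen so far, appears in the trust-region method of \cite{HH}.

\begin{theorem}[Complexity with loose residuals]\label{th:loose}
Under Assumptions~\ref{as:f} and~\ref{as:loose}, with $\alpha_{\max}<\infty$ and $\epsilon<1$, \arcq{} reaches $\|g_k\|<\epsilon$ in $O(\epsilon^{-3/2})$ iterations.
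\end{theorem}

\begin{proof}
While $g_k\ne0$, we have $d_k\ne0$ because $\theta<1$, and $D_k\ge\|d_k\|^3/(2\beta\alpha_k)$.
By \eqref{eq:taylor}, $\rho_k\ge1-\beta L\alpha_k/3$.
Hence $\alpha_k\ge\alpha_{\min}:=\min(\alpha_0,3\gamma_1(1-\eta_1)/(\beta L))$.
Summing the decreases in $f$ gives
\[
 \sum_{k\in\mathcal S}\|d_k\|^3\le V:=2\beta\alpha_{\max}\Delta/\eta_1.
\]
For $k\in\mathcal S$, \eqref{eq:taylor} and Assumption~\ref{as:loose} yield
\[
 \|g_{k+1}\|\le\theta\|g_k\|+C\|d_k\|^2,\qquad C:=\tfrac12L+\beta/\alpha_{\min}+\xi'.
\]
Let $G$ be the $\ell_{3/2}$-norm of the vector that lists $\|g_0\|$ and the values $\|g_{k+1}\|$ after the first $s$ successful iterations.
Unsuccessful iterations do not change the gradient, so Minkowski's inequality gives $G\le\|g_0\|+\theta G+CV^{2/3}$.
If all listed values are at least $\epsilon$, then
\[
 s+1\le\left(\frac{\|g_0\|+CV^{2/3}}{(1-\theta)\epsilon}\right)^{3/2}.
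\]
The bound \eqref{eq:unsucc} completes the proof.
\end{proof}

\subsection{Approximate model solution without orthogonality}

In low precision it is difficult to produce a single vector that both decreases the model and has a small residual.
We therefore ask the inner solver for only one of the two properties.

\begin{definition}\label{def:out}
Let $\varphi(d)=g^Td+\frac12d^TBd$ with $B$ symmetric, let $\alpha,\epsilon>0$, and put
\[
 R=(\alpha\epsilon)^{1/2},\qquad\mu=(\epsilon/\alpha)^{1/2},\qquad\text{so that}\quad \mu R=\epsilon,\quad R=\alpha\mu.
\]
A pair $(d,D)$ is a \emph{step} for $(\varphi,\alpha,\epsilon)$ if
\[
 \varphi(d)\le-\tfrac78D\qquad\text{and}\qquad D\ge\frac{\max(\|d\|,R)^3}{8\alpha}.
\]
A vector $y$ is a \emph{candidate} if $\|y\|\le R$ and $\|\nabla\varphi(y)\|\le\frac34\epsilon$.
\end{definition}

Write $R_k$ and $\mu_k$ for the values at $\alpha=\alpha_k$.
From now on $\eta_1\le\frac34$, and $\alpha_{\max}=\infty$ is allowed.

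\begin{algorithm}[\arcq{} with candidates]\label{alg:outer}
For $k=0,1,\dots$:
\begin{enumerate}
\item[1.] Obtain a step or a candidate for $g=g_k$, $\alpha=\alpha_k$ and a symmetric matrix $B=B_k$ with $\|B_k-H_k\|\le\mu_k/64$.
\item[2.] Given a step $(d_k,D_k)$, set $\rho_k=(f(x_k)-f(x_k+d_k))/D_k$.
\item[3.] Given a candidate $y_k$, return $x_k+y_k$ if $\|\nabla f(x_k+y_k)\|\le\epsilon$, and set $\rho_k=-\infty$ otherwise.
\item[4.] Apply \eqref{eq:update}.
\end{enumerate}
\end{algorithm}

We take $B_k=H_k$ except in Section~\ref{sec:fd}.

\subsection{Convergence and evaluation complexity}

\begin{lemma}\label{le:alpha}
Under Assumption~\ref{as:f}, Algorithm~\ref{alg:outer} keeps $\alpha_k\ge\alpha_{\min}:=\min(\alpha_0,\gamma_1/(32L))$.
\end{lemma}

\begin{proof}
It suffices to show that an iteration with $\alpha_k\le1/(32L)$ is not unsuccessful.
Given a step, let $s=\max(\|d_k\|,R_k)$.
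Then $\mu_k\le s/\alpha_k$ and $s^3\le8\alpha_kD_k$, so \eqref{eq:taylor} gives
\[
 f(x_k+d_k)-f(x_k)\le-\tfrac78D_k+\tfrac1{128}\mu_ks^2+\tfrac16Ls^3
 \le\left(-\tfrac78+\tfrac1{16}+\tfrac1{24}\right)D_k\le-\tfrac34D_k.
\]
Given a candidate, $\|\nabla f(x_k+y_k)\|\le\frac34\epsilon+\frac1{64}\mu_kR_k+\frac12LR_k^2\le\epsilon$, and the algorithm stops.
\end{proof}

The cost of our inner solvers grows like $\alpha_k^{1/4}$, so we bound the sum of these quantities along with the number of iterations.
Let $\bar L=\max(L,1/\alpha_0)$.
In the next theorem and in Theorem~\ref{th:main}, hidden constants depend only on $\eta_1$, $\gamma_1$ and $\gamma_2$.

\begin{theorem}\label{th:outer}
Under Assumption~\ref{as:f}, Algorithm~\ref{alg:outer} stops at an iteration $N$ such that
\[
 N+1=O\bigl(\Delta\bar L^{1/2}\epsilon^{-3/2}+\log(2+\alpha_0L)\bigr),\qquad
 \sum_{k=0}^N\alpha_k^{1/4}=O\bigl(\Delta\bar L^{1/4}\epsilon^{-3/2}+\alpha_0^{1/4}\bigr).
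\]
\end{theorem}

\begin{proof}
A successful iteration lowers $f$ by at least $\eta_1\alpha_k^{1/2}\epsilon^{3/2}/8$.
Thus $\sum_{k\in\mathcal S}\alpha_k^{1/2}\le W:=8\Delta\epsilon^{-3/2}/\eta_1$.
By Lemma~\ref{le:alpha},
\[
 |\mathcal S|\le W\alpha_{\min}^{-1/2},\qquad
 \sum_{k\in\mathcal S}\alpha_k^{1/4}\le W\alpha_{\min}^{-1/4},\qquad
 \alpha_{\min}\ge\frac{\gamma_1}{32\bar L}.
\]
The first claim follows from \eqref{eq:unsucc}.
Summing the increments of $\alpha_k^{1/4}$ gives
\[
 \alpha_N^{1/4}+(1-\gamma_1^{1/4})\sum_{k\in\mathcal U}\alpha_k^{1/4}
 \le\alpha_0^{1/4}+(\gamma_2^{1/4}-1)\sum_{k\in\mathcal S}\alpha_k^{1/4},
\]
which proves the second.
\end{proof}

\section{CG implementation in low precision}\label{sec:cg}

We now fix $\varphi$, $\alpha$ and $\epsilon$ as in Definition~\ref{def:out}, with $\|B\|\le M$, and drop the outer index.
The matrix $B$ may be indefinite.

Algorithm~\ref{alg:cg} is the method of Hestenes and Stiefel \cite{HS} with each direction divided by the squared residual norm.
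Like Steihaug's method \cite{St}, it follows the polygonal path through the CG iterates.
The scalar $\ell_j$ estimates the length traveled.
The vector $y_j$ is the average of the iterates known from residual smoothing \cite{HS,ZW}, and $\tau_j$ estimates both its residual norm and the rate at which $\varphi$ decreases along the path.
The path ends when $\tau_j$ falls to $\ell^2/\alpha$, the slope of the cubic penalty, or to $\epsilon/2$.
Averaged iterates are also used to certify stationarity in restarted accelerated gradient methods \cite{LL}.

\begin{algorithm}[CG with a cubic stopping rule]\label{alg:cg}
Set $r_0\approx-g$, $d_0=y_{-1}=p_{-1}=0$ and $\pi_{-1}=\ell_0=D_0=0$.
For $j=0,1,\dots$:
\begin{enumerate}
\item[1.] Compute $\sigma_j^2\approx\|r_j\|^2$. If $\sigma_j=0$, set $\tau_j=0$ and $y_j=d_j$. Otherwise set
\[
 \pi_j=\pi_{j-1}+\sigma_j^{-2},\qquad\tau_j=\pi_j^{-1/2},\qquad
 y_j=(\pi_{j-1}y_{j-1}+\sigma_j^{-2}d_j)/\pi_j.
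\]
\item[2.] If $\tau_j\le\max(\epsilon/2,\ell_j^2/\alpha)$, stop. Return the candidate $y_j$ if $2\ell_j^2<\alpha\epsilon$, and the step $(d_j,D_j)$ otherwise.
\item[3.] Compute $p_j\approx p_{j-1}+r_j/\sigma_j^2$, $w_j\approx Bp_j$ and $\kappa_j\approx p_j^Tw_j$.
\item[4.] Let $\bar t_j=\tau_j(\sqrt{\alpha\tau_j}-\ell_j)$. If $\kappa_j\bar t_j>1$, call the pass \emph{full} and set $t_j=1/\kappa_j$. Otherwise set $t_j=\bar t_j$.
\item[5.] Set $d_{j+1}=d_j+t_jp_j$, $\ell_{j+1}=\ell_j+t_j\sqrt{\pi_j}$ and $D_{j+1}=D_j+t_j-\frac12\kappa_jt_j^2$.
\item[6.] If the pass is full, compute $r_{j+1}\approx r_j-t_jw_j$. Otherwise return the step $(d_{j+1},D_{j+1})$.
\end{enumerate}
\end{algorithm}

The sign $\approx$ marks the operations performed in low precision.

\begin{assumption}\label{as:fp}
For some $0\le u\le u_0:=1/2000$,
\begin{gather*}
 \|r_0+g\|\le u\|r_0\|,\qquad\bigl|\sigma_j^2-\|r_j\|^2\bigr|\le u\sigma_j^2,\\
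 \|w_j-Bp_j\|\le uM\|p_j\|,\qquad|\kappa_j-p_j^Tw_j|\le u\|p_j\|\|w_j\|.
\end{gather*}
The updates of $p_j$ and $r_{j+1}$, each a sum $v+v'$ of two vectors, have errors of norm at most $u(\|v\|+\|v'\|)$.
\end{assumption}

The errors are otherwise arbitrary.
The condition on $w_j$ describes the accuracy of the Hessian-vector routine.
The other conditions hold in floating-point arithmetic, barring overflow and underflow, with $u$ of the order of $n$ times the unit roundoff, or $\log n$ times with pairwise summation \cite{Hi}.
This is a mixed-precision model: scalars and the two accumulators $d_j$ and $y_j$ are held in the precision of the outer iterate, which we treat as exact.

Throughout this section we assume that
\begin{equation}\label{eq:small}
 uM\le u_0\mu,
\end{equation}
and we put $c=10^{-3}$.
Call a pass \emph{active} if it reaches line 3.
An active pass satisfies $t_j>0$, $t_j\kappa_j\le1$, $\tau_j>\epsilon/2$ and $\ell_{j+1}^2\le\alpha\tau_j$.
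Since $\pi_j$ increases with $j$, the numbers $b_i:=uMt_i\pi_i$ satisfy, for each active pass $j$,
\begin{equation}\label{eq:budget}
 \ell_{j+1}\sqrt{\pi_j}\le\sqrt{\alpha/\tau_j}\le\sqrt2/\mu,\qquad
 \sum_{i\le j}b_i\le uM\ell_{j+1}\sqrt{\pi_j}\le c.
\end{equation}
We will bound the effect of the errors in pass $i$ by a multiple of $b_i$.
Define
\begin{gather*}
 e_j=p_j-p_{j-1}-r_j/\sigma_j^2,\qquad e_j'=r_{j+1}-r_j+t_jBp_j,\qquad\bar\kappa_j=p_j^TBp_j,\\
 a_j=r_j^Tp_{j-1},\qquad m_j=\sigma_j^2p_j^TBp_{j-1},\qquad\chi_j=\sigma_j^2\pi_j\ge1.
\end{gather*}
Both $a_j$ and $m_j$ vanish in exact arithmetic.
As in \cite{Paige,ST}, we rely on the approximate survival of such relations between consecutive vectors.
No orthogonality between more distant vectors is needed.
If pass $j$ stops at line 2 with $\sigma_j\ne0$, we put $p_j=p_{j-1}+r_j/\sigma_j^2$ for the purpose of the analysis.

\begin{lemma}\label{le:local}
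Let Assumption~\ref{as:fp} and \eqref{eq:small} hold.
Every pass $j$ with $\sigma_j\ne0$ satisfies
\[
 ju\le2c,\qquad|a_j|\le17c,\qquad\|p_j\|\le1.2\sqrt{\pi_j}.
\]
Every full pass also satisfies $\sigma_j^2\le2Mt_j$.
\end{lemma}

\begin{proof}
We first list what these bounds imply for a single pass $i$.
Note that $\|r_i\|\le1.01\sigma_i$ and $\|w_i\|\le1.01M\|p_i\|$.
If $\|p_{i-1}\|\le1.2\sqrt{\pi_{i-1}}$, then $\|e_i\|\le u(1.2\sqrt{\pi_{i-1}}+1.01/\sigma_i)$.
The Cauchy--Schwarz inequality and the identity $r_i^Tp_i=a_i+\|r_i\|^2/\sigma_i^2+r_i^Te_i$ give
\begin{equation}\label{eq:E1}
 \|e_i\|\le2u\sqrt{\pi_i},\qquad|r_i^Tp_i-1-a_i|\le4u\sqrt{\chi_i}.
\end{equation}
If the pass is active and $\|p_i\|\le1.2\sqrt{\pi_i}$, then
\begin{equation}\label{eq:E2}
 |\kappa_i-\bar\kappa_i|\le2.01uM\|p_i\|^2\le3uM\pi_i.
\end{equation}
If, in addition, it is full and $\sigma_i^2\le2Mt_i$, then
\begin{equation}\label{eq:E3}
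 u\le u\chi_i\le2b_i,\qquad
 \sqrt{\pi_i}\,\|e_i'\|\le1.01u\sqrt{\chi_i}+2.42b_i\le5b_i.
\end{equation}

We now argue by induction on $j$, carrying the sharper bound $\|p_j\|\le\omega_j\sqrt{\pi_j}$ with $\omega_j=1.1+2(j+1)u$.
Suppose that all claims hold for the passes $i<j$, which are necessarily full.
By \eqref{eq:E3} and \eqref{eq:budget}, $ju\le2c$, and so $\omega_j\le1.2$.
For $i<j$ we have $a_{i+1}=r_i^Tp_i-t_i\bar\kappa_i+p_i^Te_i'$ and $t_i\kappa_i=1$.
Thus \eqref{eq:E1}--\eqref{eq:E3} give
\[
 |a_{i+1}-a_i|\le8b_i+3b_i+6b_i.
\]
Since $a_0=0$, it follows that $|a_j|\le17c$.
Consequently,
\[
 \|p_{j-1}+r_j/\sigma_j^2\|^2\le\omega_{j-1}^2\pi_{j-1}+(1+u+34c)\sigma_j^{-2}\le\omega_{j-1}^2\pi_j,
\]
and \eqref{eq:E1} gives $\|p_j\|\le\omega_j\sqrt{\pi_j}$.

It remains to prove the last claim when pass $j$ is full.
For $i<j$, take the inner product of $Bp_i=\kappa_i(r_i-r_{i+1}+e_i')$ with $r_i+r_{i+1}$.
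On the left, substitute $r_l=\sigma_l^2(p_l-p_{l-1}-e_l)$ for $l=i,i+1$.
The result is
\begin{align*}
 m_{i+1}-m_i={}&\bigl(\kappa_i\|r_i\|^2-\bar\kappa_i\sigma_i^2\bigr)
 -\bigl(\kappa_i\|r_{i+1}\|^2-\bar\kappa_i\sigma_{i+1}^2\bigr)\\
 &+\sum_{l=i}^{i+1}\bigl(\kappa_ir_l^Te_i'+\sigma_l^2e_l^TBp_i\bigr).
\end{align*}
For $l\in\{i,i+1\}$, we use $\pi_i\le\pi_l$, $\sqrt{\chi_l}\le\chi_l$ and \eqref{eq:E1}--\eqref{eq:E3} to obtain
\begin{gather*}
 \bigl|\kappa_i\|r_l\|^2-\bar\kappa_i\sigma_l^2\bigr|
 \le|\kappa_i-\bar\kappa_i|\,\|r_l\|^2+u|\bar\kappa_i|\sigma_l^2\le4.5uM\chi_l,\\
 |\kappa_ir_l^Te_i'|\le5.05uM\chi_l,\qquad|\sigma_l^2e_l^TBp_i|\le2.4uM\chi_l.
\end{gather*}
Hence $|m_{i+1}-m_i|\le12uM(\chi_i+\chi_{i+1})$.
As $m_0=0$ and $\sum_{i<j}u\chi_i\le2c$,
\[
 |m_j|\le48cM+12uM\chi_j.
\]
Next, $\sigma_j^2\|p_j-p_{j-1}\|^2\le(1.01+2u\sqrt{\chi_j})^2\le1.03+5u\chi_j$, and therefore
\[
 \sigma_j^2(\bar\kappa_j+\bar\kappa_{j-1})
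 =\sigma_j^2(p_j-p_{j-1})^TB(p_j-p_{j-1})+2m_j\le1.2M+29uM\chi_j.
\]
Here $\bar\kappa_{j-1}\ge-3uM\pi_j$.
For $j\ge1$ this follows from $\kappa_{j-1}>0$ and \eqref{eq:E2}, while $\bar\kappa_{-1}=0$.
Applying \eqref{eq:E2} once more gives $\sigma_j^2\kappa_j\le1.2M+35uM\chi_j$.
After multiplication by $t_j=1/\kappa_j$, this reads
\[
 \sigma_j^2\le1.2Mt_j+35b_j\sigma_j^2.
\]
Because $b_j\le c$ by \eqref{eq:budget}, we conclude that $\sigma_j^2\le2Mt_j$.
\end{proof}

The last inequality of Lemma~\ref{le:local} takes the place of the usual argument with Chebyshev polynomials.

\begin{theorem}\label{th:cg}
Let Assumption~\ref{as:fp} and \eqref{eq:small} hold.
Algorithm~\ref{alg:cg} stops after at most $1+3\sqrt{M/\mu}$ products, and its output satisfies Definition~\ref{def:out}.
\end{theorem}

\begin{proof}
\emph{Number of products.}
Let $h_j=t_j\sqrt{\pi_j}=\ell_{j+1}-\ell_j$.
For a full pass, Lemma~\ref{le:local} gives
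\[
 \frac1{h_j}\le\frac{2M(\pi_j-\pi_{j-1})}{\sqrt{\pi_j}}\le4M(\sqrt{\pi_j}-\sqrt{\pi_{j-1}}).
\]
If passes $0,\dots,J-1$ are full, the Cauchy--Schwarz inequality and \eqref{eq:budget} yield
\[
 J^2\le\sum_{j<J}h_j\sum_{j<J}\frac1{h_j}\le4M\ell_J\sqrt{\pi_{J-1}}\le4\sqrt2M/\mu.
\]
At most one active pass is not full, which proves the bound.

\emph{True residuals.}
A full pass satisfies $\sigma_j\le2Mt_j/\sigma_j\le2Mh_j$, and $\|e_j'\|\le5uMh_j$ by \eqref{eq:E3}.
The gap between the true and the recurred residual is
\[
 \phi_j:=\nabla\varphi(d_j)+r_j=(g+r_0)+\sum_{i<j}e_i'.
\]
Thus $\|\phi_0\|\le1.01u\sigma_0$, where $\sigma_0=\tau_0$.
Whenever $r_j$ is formed with $j\ge1$,
\begin{equation}\label{eq:gap}
 \max_{i\le j}\|\phi_i\|\le8uM\ell_j,\qquad\sigma_j\le4M\ell_j.
\end{equation}
The second bound follows from $r_j=r_{j-1}-t_{j-1}Bp_{j-1}+e_{j-1}'$, which gives $\|r_j\|\le(2.02+1.2+5u)Mh_{j-1}$.

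\emph{Steps.}
Let pass $j$ be active.
Then $u\sqrt{\chi_j}\le4c$ and $\|\phi_j\|\sqrt{\pi_j}\le8c$.
For $j\ge1$ this follows from \eqref{eq:gap} and \eqref{eq:budget}, and for $j=0$ from $\chi_0=1$.
Lemma~\ref{le:local}, \eqref{eq:E1} and \eqref{eq:E2} now give
\[
 |r_j^Tp_j-1|\le33c,\qquad|\phi_j^Tp_j|\le10c,\qquad t_j|\kappa_j-\bar\kappa_j|\le3c.
\]
Since $D_{j+1}-D_j\ge t_j/2$,
\begin{align*}
 \varphi(d_j)-\varphi(d_{j+1})&=t_j(r_j-\phi_j)^Tp_j-\tfrac12t_j^2\bar\kappa_j\\
 &\ge D_{j+1}-D_j-45ct_j\ge\tfrac78(D_{j+1}-D_j).
\end{align*}
Suppose that $(d_J,D_J)$ is returned.
Summation gives $\varphi(d_J)\le-\frac78D_J$.
We have $2\ell_J^2\ge\alpha\epsilon$, either by the test in line 2 or because $\ell_J^2=\alpha\tau_{J-1}$ in line 6.
Also $\|d_J\|\le1.2\ell_J$, so $\max(\|d_J\|,R)\le\sqrt2\ell_J$.
Finally,
\[
 D_J\ge\tfrac12\sum_{j<J}\tau_jh_j\ge\tfrac12\tau_{J-1}\ell_J\ge\frac{\ell_J^3}{2\alpha}
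 \ge\frac{\max(\|d_J\|,R)^3}{8\alpha}.
\]

\emph{Candidates.}
Suppose that $y_J$ is returned, so that $\sqrt2\ell_J<R$ and $\tau_J\le\epsilon/2$.
As a convex combination of $d_0,\dots,d_J$, it has norm at most $1.2\ell_J\le R$.
Moreover $\max_{i\le J}\|\phi_i\|\le8u_0\epsilon$, by \eqref{eq:gap} and \eqref{eq:small} if $J\ge1$, and by the bound on $\phi_0$ if $J=0$.
If $\sigma_J=0$, then $r_J=0$ and $\nabla\varphi(y_J)=\phi_J$, which suffices.
Otherwise,
\[
 \nabla\varphi(y_J)=\frac1{\pi_J}\sum_{i\le J}\frac{\phi_i-r_i}{\sigma_i^2},\qquad
 \sum_{i\le J}\frac{r_i}{\sigma_i^2}=p_J-\sum_{i<J}e_i.
\]
The last vector has norm at most $(1.2+2Ju)\sqrt{\pi_J}\le1.21\sqrt{\pi_J}$.
Hence $\|\nabla\varphi(y_J)\|\le1.21\tau_J+8u_0\epsilon\le\frac34\epsilon$.
\end{proof}

\section{Implementation at arbitrary precision}\label{sec:any}

Condition \eqref{eq:small} can be enforced by taking $\alpha_{\max}\le\epsilon u_0^2/(uM)^2$.
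For fixed $u$, however, Theorem~\ref{th:outer} then gives only $O(\Delta uM\epsilon^{-2})$ iterations.
We do better by combining several short CG runs with a few \emph{accurate} products, that is, products computed in the outer precision.

As in \cite{DO}, we shift the Hessian. Let
\[
 A=B+\tfrac12\mu I,\qquad\psi(z)=g^Tz+\tfrac12z^TAz=\varphi(z)+\tfrac14\mu\|z\|^2.
\]
Each short run either lowers $\psi$ or finds a point at which $\nabla\psi$ is moderately small.
We make each such gradient orthogonal to the sum $s$ of the earlier ones, so that averaging $K$ of them gains a factor $\sqrt K$.
Orthogonality to a sum of past gradients is a device that goes back to Nemirovski in convex optimization; see \cite{DT}.
We obtain it by deflating the single vector $s$ from CG, in the manner of \cite{Ni}.

Given $z$ and $s$ with $s^TAs>0$, define
\[
 \Pi(w)=z+w-\frac{s^Tg+(As)^T(z+w)}{s^TAs}\,s,\qquad
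 \tilde\varphi(w)=\psi(\Pi(w))-\psi(\Pi(0)).
\]
The point $\Pi(w)$ minimizes $\psi$ on the line $z+w+\R s$.
Thus $\psi(\Pi(0))\le\psi(z)$, and $\tilde\varphi$ is a quadratic with
\begin{equation}\label{eq:defl}
 \nabla\tilde\varphi(w)=\nabla\psi(\Pi(w))\perp s,\qquad
 \nabla^2\tilde\varphi=A-\frac{(As)(As)^T}{s^TAs}.
\end{equation}
For $s=0$, put $\Pi(w)=z+w$ and omit the rank-one term.
Once $Az$ and $As$ are known, $\Pi$ and $\nabla\tilde\varphi(0)$ require no further product.
A product with $\nabla^2\tilde\varphi$ is formed from one low-precision product with $B$ by adding the shift and the rank-one term.
We allow these additions a further error of $3uM$ times the norm of the vector being multiplied.

For $v\ne0$, let $[v]=\pm Rv/\|v\|$, with the sign chosen so that $g^T[v]\le0$.

\begin{algorithm}[Deflated short CG runs]\label{alg:two}
If \eqref{eq:small} holds, return the output of Algorithm~\ref{alg:cg}.
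Otherwise set $z=s=\bar y=0$ and
\[
 K=\left\lceil2\sqrt{\frac{uM}{u_0\mu}}\right\rceil,\qquad
 \epsilon'=\frac{\sqrt K\,\epsilon}3,\qquad
 \alpha'=\frac{\epsilon'}{(K^2\mu)^2},\qquad D=\frac{\epsilon R}8.
\]
Repeat lines 1--4 until line 4 has been executed $K$ times, then go to line 5.
\begin{enumerate}
\item[1.] If $s\ne0$ and $\|As\|^2\ge2Ms^TAs$, return the step $([s-As/(2M)],D)$.
\item[2.] Apply Algorithm~\ref{alg:cg} to $(\tilde\varphi,\alpha',\epsilon')$.
\item[3.] If it returns a step $(d,D')$, replace $z$ with $\Pi(d)$. If now $\psi(z)\le-D$, return the step $(z,D)$ when $\|z\|\le R$, and $([z],D)$ otherwise.
\item[4.] If it returns a candidate $y$, let $\hat y=\Pi(y)$, add $\hat y/K$ to $\bar y$, and add $\nabla\psi(\hat y)$ to $s$.
\item[5.] Return the candidate $\bar y$ if $\|\bar y\|\le R$, and the step $([\bar y],D)$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{le:two}
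Let $\|B\|\le M$, and let the low-precision products with $B$ and the other low-precision operations obey Assumption~\ref{as:fp}.
The output of Algorithm~\ref{alg:two} satisfies Definition~\ref{def:out}.
It is obtained with at most $1+108\sqrt{M/\mu}$ low-precision products and $72\sqrt{uM/(u_0\mu)}$ accurate products.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:cg}, we may assume that \eqref{eq:small} fails.
Then
\[
 \mu<M,\qquad\|A\|<2M,\qquad K\le3\sqrt{uM/(u_0\mu)}\le3\sqrt{M/\mu}.
\]
When line 2 is reached with $s\ne0$, we have $s^TAs>0$, and the rank-one term in \eqref{eq:defl} has norm below $2M$.
So in every call $\|\nabla^2\tilde\varphi\|\le4M$, and Assumption~\ref{as:fp} holds with $4M$ in place of $M$.
In addition, $\mu':=(\epsilon'/\alpha')^{1/2}=K^2\mu$ satisfies $4uM\le u_0\mu'$.
Theorem~\ref{th:cg} therefore applies, and each call costs at most $1+6\sqrt{M/\mu}/K$ products.

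A step returned in line 2 has $D'\ge\epsilon'^2/(8\mu')=D/(9K)$.
It lowers $\psi(z)$ by at least $\frac78D'\ge D/(11K)$.
Hence at most $11K$ calls return a step and at most $K$ return a candidate.
The number of low-precision products is at most $12K+72\sqrt{M/\mu}\le108\sqrt{M/\mu}$.
Line 3 needs the accurate product $Az$, and line 4 needs $A\hat y$ and $As$.
There are thus at most $24K$ accurate products.

We now check the output.
Every returned step $(d,D)$ has $\|d\|\le R$ and $D=R^3/(8\alpha)=\mu R^2/8$, so it suffices to show that $\varphi(d)\le-D$.

In line 1, the vector $v=s-As/(2M)$ is nonzero because $\|A\|<2M$.
It satisfies $v^TAv\le s^TAs-\|As\|^2/(2M)\le0$.
Thus $v^TBv\le-\frac12\mu\|v\|^2$ and $\varphi([v])\le-\frac14\mu R^2$.

For the other cases, note that
\begin{equation}\label{eq:scale}
 \varphi([v])\le\frac{R^2}{\|v\|^2}\left(-|g^Tv|+\tfrac12v^TBv\right)\qquad\text{if }\|v\|\ge R.
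\end{equation}
In line 3, $\varphi(z)\le-D-\frac14\mu\|z\|^2$.
This settles the case $\|z\|\le R$, and otherwise \eqref{eq:scale} gives $\varphi([z])\le-\frac14\mu R^2$.

By \eqref{eq:defl}, each vector added to $s$ in line 4 is orthogonal to the current $s$ and has norm at most $\frac34\epsilon'$.
In line 5, therefore,
\[
 \|\nabla\psi(\bar y)\|=\|s\|/K\le\tfrac34\epsilon'/\sqrt K=\tfrac14\epsilon.
\]
If $\|\bar y\|\le R$, then $\|\nabla\varphi(\bar y)\|\le\frac14\epsilon+\frac12\mu R=\frac34\epsilon$.
If $\|\bar y\|>R$, then
\[
 g^T\bar y+\bar y^TB\bar y\le\tfrac14\epsilon\|\bar y\|-\tfrac12\mu\|\bar y\|^2\le-\tfrac14\mu\|\bar y\|^2.
\]
Since $-|g^T\bar y|\le\frac12g^T\bar y$, \eqref{eq:scale} gives $\varphi([\bar y])\le-\frac18\mu R^2=-D$.
\end{proof}

\begin{theorem}[Complexity at precision $u$]\label{th:main}
Let Assumption~\ref{as:f} hold, let $\|H_k\|\le M$ for all $k$, and let the low-precision operations obey Assumption~\ref{as:fp} for some $u\le1/2000$.
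Define
\begin{align*}
 \mathcal N&=\Delta\bar L^{1/2}\epsilon^{-3/2}+\log(2+\alpha_0L),\\
 \mathcal Q&=\Delta M^{1/2}\bar L^{1/4}\epsilon^{-7/4}+M^{1/2}\alpha_0^{1/4}\epsilon^{-1/4}.
\end{align*}
Algorithm~\ref{alg:outer}, with Algorithm~\ref{alg:two} as its inner solver, returns $x$ with $\|\nabla f(x)\|\le\epsilon$ after
\begin{enumerate}
\item[(i)] $O(\mathcal N)$ evaluations of $f$ and $\nabla f$,
\item[(ii)] $O(\mathcal N+\mathcal Q)$ low-precision Hessian-vector products, and
\item[(iii)] $O(\sqrt u\,\mathcal Q)$ accurate Hessian-vector products.
\end{enumerate}
If $uM\le u_0(\epsilon/\alpha_{\max})^{1/2}$, no accurate product is used.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:two}, the inner solver meets the requirements of Algorithm~\ref{alg:outer}.
Each outer iteration makes $O(1)$ evaluations, so Theorem~\ref{th:outer} gives (i).
The same theorem gives
\[
 \sum_{k=0}^N\sqrt{M/\mu_k}=M^{1/2}\epsilon^{-1/4}\sum_{k=0}^N\alpha_k^{1/4}=O(\mathcal Q).
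\]
Summing the bounds of Lemma~\ref{le:two} proves (ii) and (iii).
Under the last hypothesis, \eqref{eq:small} holds at every iteration.
\end{proof}

The method stores a fixed number of vectors.
It needs neither $L$ nor $\Delta$, and only Algorithm~\ref{alg:two} uses the values of $M$ and $u$.

\section{Extensions}\label{sec:ext}

We now compare Theorem~\ref{th:main} with lower bounds, in a model where accurate products are unavailable.
Let $\mathcal F(\Delta,M,L)$ be the class of $C^2$ functions, in any dimension, with $f(0)-\inf f\le\Delta$, $\|\nabla^2f\|\le M$ and an $L$-Lipschitz Hessian.
An \emph{evaluation} returns $f(x)$ and $\nabla f(x)$ exactly.
A \emph{$u$-product}, $u>0$, returns $\nabla^2f(x)v$ at an evaluated point $x$ with an arbitrary error of norm at most $uM\|v\|$.
Put
\[
 T=\Delta L^{1/2}\epsilon^{-3/2},\qquad Q=\Delta M^{1/2}L^{1/4}\epsilon^{-7/4}.
\]

\subsection{Gradient differences}\label{sec:fd}

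\begin{corollary}\label{co:fd}
Let $T\ge1$, $M\ge\sqrt{L\epsilon}$ and $0<u\le u_0$.
Given $L$, $M$ and $u$, a deterministic method finds $x$ with $\|\nabla f(x)\|\le\epsilon$ for every $f\in\mathcal F(\Delta,M,L)$ using $O(T+\sqrt u\,Q)$ evaluations and $O(Q)$ $u$-products.
\end{corollary}

\begin{proof}
Run the method of Theorem~\ref{th:main} with $x_0=0$, $\alpha_0=1/L$, and $2M$ in place of $M$.
During iteration $k$, answer the requests for accurate products as follows.
Orthonormalize the submitted vectors as they arrive, obtaining $v_1,\dots,v_\nu$ with $\nu\le n$.
For each new $v_i$, compute
\[
 \tilde w_i=\frac{\nabla f(x_k+\delta v_i)-g_k}{\delta},\qquad
 \delta=\frac{\min(uM,\mu_k/64)}{L\sqrt n}.
\]
Assign to $v_i$ the product $\tilde w_i+\sum_{l<i}(v_i^T\tilde w_l-v_l^T\tilde w_i)v_l$, and answer by linearity.
Each request costs at most one evaluation.

Complete the $v_i$ to an orthonormal basis.
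Define a symmetric matrix $B_k$ by setting, for $l\ge i$, $v_l^TB_kv_i=v_l^T\tilde w_i$ if $i\le\nu$, and $v_l^TB_kv_i=v_l^TH_kv_i$ otherwise.
All the answers are exact products with $B_k$.
By \eqref{eq:taylor}, $\|\tilde w_i-H_kv_i\|\le L\delta/2$.
Bounding the Frobenius norm gives
\[
 \|B_k-H_k\|\le\sqrt n\,L\delta=\min(uM,\mu_k/64).
\]
Hence $\|B_k\|\le2M$, and a $u$-product is a product with $B_k$ with error at most $2uM\|v\|$.
Lemma~\ref{le:two} holds for every sequence of admissible errors, so it applies to $B_k$, and line 1 of Algorithm~\ref{alg:outer} admits $B_k$.
The proof of Theorem~\ref{th:main} is unchanged.
Finally, the hypotheses give $\mathcal N=O(T)$, $\mathcal Q=O(Q)$ and $T\le Q$.
\end{proof}

This construction stores the $v_i$ and $\tilde w_i$. Its purpose is the comparison that follows.

\subsection{Optimality}

We use two known results.
There is an absolute constant $C$ such that, if $T\ge C$ and $M'\ge C\sqrt{L\epsilon}$, the following hold for any deterministic method that finds a point with $\|\nabla f(x)\|\le\epsilon$ for all $f\in\mathcal F(\Delta,M',L)$.
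\begin{enumerate}
\item[(a)] If it uses only evaluations, it needs $C^{-1}\Delta M'^{1/2}L^{1/4}\epsilon^{-7/4}$ of them in the worst case. This is due to Zhou \cite{Zh}; see \cite[Theorem 3.1]{Zetal} for an extension to randomized methods.
\item[(b)] Even if it receives all derivatives at each point it visits, it must visit $T/C$ points in the worst case \cite[Theorem 1]{CDHS}.
\end{enumerate}
Result (b) is stated in \cite{CDHS} without a bound on the Hessian.
Its hard functions are, up to a rotation and an absolute factor, of the form $L\sigma^3\bar f(x/\sigma)$, where $\sigma$ is of order $\sqrt{\epsilon/L}$ and $\|\nabla^2\bar f\|$ is bounded by an absolute constant.
Their Hessians are therefore $O(\sqrt{L\epsilon})$, as needed here.

\begin{theorem}[Optimality]\label{th:lower}
Let $T\ge C$, $M\ge C\sqrt{L\epsilon}$ and $0<u\le1$.
Suppose that a deterministic method uses evaluations and $u$-products, and finds a point with $\|\nabla f(x)\|\le\epsilon$ for every $f\in\mathcal F(\Delta,M,L)$ and all admissible errors.
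In the worst case it needs $\Omega(T+\sqrt u\,Q)$ evaluations, and $\Omega(Q)$ evaluations and products together.
\end{theorem}

\begin{proof}
By (b), it needs $T/C$ evaluations.
If $uM<C\sqrt{L\epsilon}$, then $\sqrt u\,Q\le\sqrt C\,T$, and the first claim follows.
Otherwise, consider the subclass $\mathcal F(\Delta,uM,L)$.
There the zero vector is an admissible answer to every $u$-product, and with these answers the method uses only evaluations.
By (a) with $M'=uM$, it needs $\sqrt u\,Q/C$ of them.
This proves the first claim.

By \eqref{eq:taylor}, a gradient difference with displacement of length $2uM/L$ is an admissible $u$-product.
Answering in this way replaces each product with at most one evaluation, and (a) with $M'=M$ proves the second claim.
\end{proof}

\section*{Discussion}

The loss in the exponent $3/(1+\zeta)$ of \cite{DO} comes from the analysis, since the same algorithm attains $3/2$ with any fixed forcing term below one.
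The precision of the products, in contrast, does affect the complexity.
For $u\le u_0$ and in the range of Theorem~\ref{th:lower}, the optimal number of evaluations is
\[
 \Theta\bigl(\Delta L^{1/2}\epsilon^{-3/2}+\Delta(uM)^{1/2}L^{1/4}\epsilon^{-7/4}\bigr),
\]
and it can be attained together with the optimal total number of oracle calls.
The evaluation count of exact ARC is retained if and only if $u=O(\sqrt{L\epsilon}/M)$.

Our rounding analysis concerns the coupled two-term form of CG, and we make no claim about the multishift Lanczos recurrences of \cite{DO} in finite precision.
Function values, gradients, scalars and accumulators were treated as exact.
We have not studied second-order stationarity or the local rate of Algorithm~\ref{alg:outer}.
The constants were chosen to keep the proofs short, and the methods have not been tested numerically.

\end{document}
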